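\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{emp}{Example}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eb}{\bar e}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Egalitarian-equivalence and strategy-proofness alone:\\
homogeneous object allocation with at least two losers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ identical objects, $n>m$ unit-demand agents, and money. Preferences may exhibit income effects, but the domain must approximate every quasi-linear preference. Kurashita and Sakai (2025) describe the \textit{egalitarian-equivalent} and \textit{strategy-proof} mechanisms under \textit{individual rationality} and \textit{no subsidy}. For $m\le n-2$, we remove both of these assumptions and add no other axiom. Every such mechanism is an equal-weight affine maximizer, extended to non-quasi-linear preferences, whose menus can be amended only when $n-m$ agents tie. The characterization is exact and covers every preference profile. It implies that a bounded deficit and a bounded participation loss still permit trade only at ties. For all $m<n$, we also show that \textit{no subsidy} can be weakened to \textit{no deficit} when \textit{individual rationality} is kept.
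\end{abstract}

\section{Introduction}

A public authority has $m$ identical objects to assign to $n>m$ agents, and it can collect or pay out money. Each agent wants at most one object, and her preference is private information. We ask which mechanisms are both fair and immune to misreports.

Our fairness requirement is \textit{egalitarian-equivalence} \citep{ps}: all agents should regard what they get as exactly as good as one common reference bundle. Our incentive requirement is \textit{strategy-proofness}. \citet[Theorem 1]{ks} combine these two properties with \textit{individual rationality} and \textit{no subsidy}. They find that nothing is allocated unless the $n-m$ lowest valuations coincide, which is very restrictive when $m\le n-2$.

Their two auxiliary properties fix the payment of every loser at zero, and their proof starts from this fact. An authority that compensates unsuccessful applicants, or charges them a fee, is outside their analysis. Once such payments are allowed, both the object component and the money component of the reference bundle may depend on the reports in an arbitrary way.

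Our main result (Theorem \ref{thm1}) characterizes, for $m\le n-2$, the mechanisms that satisfy \textit{egalitarian-equivalence} and \textit{strategy-proofness} alone. We assume no efficiency, anonymity, non-bossiness, continuity, or measurability. The domain must be \textit{Q-rich}, meaning that it approximates each quasi-linear preference. This is stronger than the richness used by Kurashita and Sakai, but it holds for all seven domains that they list as examples.

We call the characterized mechanisms \textit{$\tau$-augmented affine egalitarian (AE) mechanisms}. An AE mechanism is determined by finitely many constants and one binary choice, namely whether the reference bundle contains the object. On quasi-linear profiles, it maximizes the sum of the winners' valuations plus a constant that depends on the set of winners. An explicit condition identifies the constants that remain available under income effects (Proposition \ref{prop1}). The function $\tau$ may then amend an agent's menu in one of three ways, but only when at least $n-m$ other agents tie.

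The theorem has two consequences. First, for $m\le n-2$, the negative conclusion of Kurashita and Sakai survives any fixed allowance for deficits and participation losses (Corollary \ref{cor1}). Second, if the domain contains all preferences with positive income effects, or all with negative income effects, then \textit{efficiency} is compatible with our two properties exactly when $m=1$ or $m=n-1$ (Corollary \ref{cor2}).

The assumption $m\le n-2$ cannot be dropped from Theorem \ref{thm1} (Example \ref{ex:sharp}). We prove a more modest strengthening that holds for every $m<n$: on Q-rich domains, and given the other three properties, \textit{no deficit} implies \textit{no subsidy} (Theorem \ref{thm2}).

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} gives the model. Section \ref{sec:mech} defines the mechanisms, and Section \ref{sec:res} states the characterization. Section \ref{sec:nd} treats \textit{no deficit}, and Section \ref{sec:con} concludes. Proofs are collected in the Appendix.

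\section{Related literature}\label{sec:lit}

\subsection{Fair allocation}
The closest paper is \citet{ks}. We use its model, and we borrow its idea of describing behavior at ties by a function $\tau$ that obeys a solidarity condition. \citet{shi} obtains a related characterization for heterogeneous objects under \textit{individual rationality} and \textit{no subsidy for losers}.

For identical objects and quasi-linear preferences, \citet{ohs} proves an impossibility under budget balance. Egalitarian-equivalent and strategy-proof mechanisms with efficient assignments are characterized by \citet{yen} for heterogeneous objects and by \citet{cmm} for queueing. Unlike these two papers, we derive the assignment rule rather than assume it. The efficient quasi-linear members of our class are mechanisms of \citet{gro}, and we claim no novelty for them.

\subsection{Affine maximizers}
\citet{rob} derives affine maximizers from strategy-proofness on an unrestricted quasi-linear domain with at least three alternatives in the range. His conclusion fails in auction domains such as ours, where further axioms are needed to obtain a finite-dimensional class. \citet{psz} use a form of non-bossiness for this purpose and obtain decision lists of posted prices. Here a fairness axiom restores affine maximizers away from ties. We use the standard representation of strategy-proof mechanisms by menus (the taxation principle), but not Roberts' theorem.

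\subsection{Non-quasi-linear preferences}
\citet{ss} and \citet{sak} characterize the Vickrey mechanism in the present model. For heterogeneous objects, \citet{kms} characterize minimum Walrasian pricing using equal treatment of equals, and they also impose \textit{individual rationality} and \textit{no subsidy}. \citet{mmp} show, in a social choice model, that non-dictatorial mechanisms require preferences with a structure resembling quasi-linearity. Proposition \ref{prop1} is a local statement in a similar spirit.

\section{Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ and $1\le m<n$. A \textbf{bundle} is a pair $(x_i,t_i)\in\{0,1\}\times\mathbb R$, where $t_i$ is the amount paid. Agent $i$ \textbf{wins} if $x_i=1$ and \textbf{loses} otherwise. We write $\mathbf 0=(0,0)$. An \textbf{allocation} gives each agent a bundle and has at most $m$ winners.

A \textbf{preference} $R_i$ is a complete and transitive relation on bundles, with strict part $P_i$ and indifference $I_i$. As in \citet{ks}, it satisfies three conditions.
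\begin{description}
\item[Money monotonicity.] $(x,t)\,P_i\,(x,t')$ whenever $t<t'$.
\item[Weak object desirability.] $(1,t)\,R_i\,(0,t)$ for all $t$.
\item[Finiteness.] For all $(x,t)$ and $x'$, some $t'$ satisfies $(x,t)\,I_i\,(x',t')$.
\end{description}
The \textbf{valuation} $v(R_i)$ is given by $(1,v(R_i))\,I_i\,\mathbf 0$. The \textbf{compensating valuation} $c(t;R_i)$ is given by $(1,t)\,I_i\,(0,t-c(t;R_i))$. A preference is \textbf{quasi-linear} if $c(\cdot;R_i)$ is constant. It has \textbf{positive} (\textbf{negative}) \textbf{income effects} if $c(\cdot;R_i)$ is strictly decreasing (increasing). Let $\cQ$ be the set of all quasi-linear preferences.

A \textbf{domain} $\cR$ is a set of preferences, and we put $\cR_+=\cR\cup\cQ$. A \textbf{mechanism} $f$ assigns an allocation to each $R\in\cR^n$, with $f_i(R)=(x_i(R),t_i(R))$. Each of the following properties is required at all $R\in\cR^n$.
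\begin{description}
\item[Egalitarian-equivalence.] Some \textbf{reference bundle} $z_0$ satisfies $f_i(R)\,I_i\,z_0$ for all $i$.
\item[Strategy-proofness.] $f_i(R)\,R_i\,f_i(R_i',R_{-i})$ for all $i$ and all $R'_i\in\cR$.
\item[Efficiency.] No allocation with total payment at least $\sum_i t_i(R)$ is weakly better than $f(R)$ for all agents and strictly better for one.
\item[Individual rationality.] $f_i(R)\,R_i\,\mathbf 0$ for all $i$.
\item[No subsidy.] $t_i(R)\ge0$ for all $i$.
\item[No deficit.] $\sum_i t_i(R)\ge0$.
\end{description}

A \textbf{menu} is a set of the form $\{(0,t)\}$, $\{(1,t)\}$, or $\{(0,t),(1,t')\}$ with $t<t'$. A bundle is \textbf{chosen from} a menu $M$ by $R_i$ if it is a best element of $M\cup\{(0,t):(1,t)\in M\}$. The added bundle only allows an indifferent agent to discard the object.

\section{The $\tau$-augmented affine egalitarian mechanism}\label{sec:mech}

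Let $e\in\{0,1\}$ be the intended object component of the reference bundle, and let $\eb=1-e$. For a preference $R_i$, define $T_i(t)$ and $d(t;R_i)$ by
\[
(\eb,T_i(t))\,I_i\,(e,t),\qquad d(t;R_i)=T_i(t)-t .
\]
The map $T_i$ is an increasing bijection of $\mathbb R$, so it is continuous. The number $d(t;R_i)$ lies in the half-line $Y$, where $Y=[0,\infty)$ if $e=0$ and $Y=(-\infty,0]$ if $e=1$. We write $d(t;R)=(d(t;R_i))_{i\in N}$.

We identify a quasi-linear preference with the constant value $s\in Y$ of $d$. Thus $s$ is the valuation if $e=0$ and minus the valuation if $e=1$, and $\cQ^n$ is identified with $Y^n$.

\begin{dfn}
A \textbf{scheme} $(e,\cS,p)$ consists of $e\in\{0,1\}$, a nonempty family $\cS$ of subsets of $N$, and real numbers $(p_S)_{S\in\cS}$. Each $S\in\cS$ must satisfy $|S|\le m$ if $e=0$, and $|S|\ge n-m$ if $e=1$. For $y\in Y^n$, let
\[
\Phi(y)=\min_{S\in\cS}\Big(p_S-\sum_{i\in S}y_i\Big).
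\]
A set that attains the minimum is a \textbf{minimizer at $y$}. Agent $i$ is \textbf{secure at $y$} if $y_i\neq0$ and $i$ belongs to every minimizer at $y$.
\end{dfn}

A minimizer is the set of agents who will consume $\eb$. The next condition excludes income effects wherever two agents are secure together.

\begin{dfn}
A scheme is \textbf{compatible} with $\cR$ if the following holds whenever two distinct agents $i,j$ are secure at some $y\in Y^n$. For each $R_i\in\cR$ with $d(\Phi(y);R_i)=y_i$, the function $d(\cdot;R_i)$ is constant on a neighborhood of $\Phi(y)$.
\end{dfn}

Every scheme is compatible with $\cQ$. A scheme whose sets have at most one member is compatible with every domain.

\begin{prop}\label{prop1}
A scheme is compatible with $\cR$ if and only if there are an extension $F\colon\cR_+^n\to\mathbb R$ of $\Phi$ and menus $M_i(R_{-i})$ such that, at each $R\in\cR_+^n$, each agent $i$ is indifferent between $(e,F(R))$ and her best bundle in $M_i(R_{-i})$. In this case:
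\begin{itemize}
\item[(i)] the menus are unique, and $F(R)$ is the unique solution $t$ of
\begin{equation}\label{fix}
t=\Phi\big(d(t;R)\big);
\end{equation}
\item[(ii)] if $S$ is a minimizer at $d(F(R);R)$, then giving $(\eb,T_i(F(R)))$ to each $i\in S$ and $(e,F(R))$ to each $i\notin S$ is an allocation in which each agent's bundle is chosen from $M_i(R_{-i})$.
\end{itemize}
\end{prop}

We call $M_i(R_{-i})$ the \textbf{base menu}. A mechanism that always selects an allocation as in (ii) is an \textbf{affine egalitarian (AE) mechanism}.

\begin{emp}\label{ex:groves}
Let $\cR=\cQ$ and $p\equiv0$. If $e=0$ and $\cS$ consists of all sets of size $m$, each agent's utility is the sum of the $m$ highest valuations. This Groves mechanism satisfies \textit{individual rationality}. If $e=1$ and $\cS$ consists of all sets of size $n-m$, each agent pays the total valuation of the losers other than herself. This Groves mechanism satisfies \textit{no subsidy}.
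\end{emp}

We now describe what can happen at ties.

\begin{dfn}
Fix a compatible scheme. An \textbf{amendment function} $\tau$ assigns a menu $\tau_i(R_{-i})$ to each $i$ and each $R_{-i}\in\cR^{n-1}$. Whenever $\tau_i(R_{-i})\neq M_i(R_{-i})$, there must be $(e,\alpha)\in M_i(R_{-i})$ and $(\eb,q)\in\tau_i(R_{-i})$ such that
\begin{itemize}
\item[(A1)] $M_i(R_{-i})\cup\tau_i(R_{-i})=\{(e,\alpha),(\eb,q)\}$, and
\item[(A2)] at least $n-m$ agents other than $i$ are indifferent between $(e,\alpha)$ and $(\eb,q)$.
\end{itemize}
We call $q$ the \textbf{price} of the amendment. A mechanism $f$ is a \textbf{$\tau$-augmented AE mechanism} if $f_i(R)$ is chosen from $\tau_i(R_{-i})$ by $R_i$ for all $R$ and $i$.
\end{dfn}

By (A1), an amendment adds $(\eb,q)$, replaces $(e,\alpha)$ by $(\eb,q)$, or deletes $(e,\alpha)$. Since $f$ is a mechanism, the choices must also respect the supply of objects.

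Agent $i$ is \textbf{affected at $R$} if her best bundles in $M_i(R_{-i})$ and $\tau_i(R_{-i})$ are not indifferent. The following holds in each of the three cases, and it does not use (A2).
\begin{itemize}
\item[(O)] If $i$ is affected at $R$, then $(e,\alpha)$ is her unique best bundle in $M_i(R_{-i})$, and $(\eb,q)$ is her unique best bundle in $\tau_i(R_{-i})$. In particular, $F(R)=\alpha$.
\end{itemize}

\begin{dfn}
An amendment function satisfies \textbf{solidarity} if, at each $R$ where some agent is affected, all affected agents have the same price $q$, and all other agents are indifferent between $(e,F(R))$ and $(\eb,q)$.
\end{dfn}

A profile $R$ is \textbf{tied} if at least $n-m$ of the numbers $d(F(R);R_i)$ are equal.

\begin{prop}\label{prop2}
Let $f$ be a $\tau$-augmented AE mechanism.
\begin{itemize}
\item[(i)] It satisfies strategy-proofness.
\item[(ii)] It satisfies egalitarian-equivalence if and only if $\tau$ satisfies solidarity.
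\item[(iii)] At a profile that is not tied, every agent's bundle is chosen from her base menu.
\end{itemize}
\end{prop}

The \textbf{null scheme} has $e=0$, $\cS=\{\emptyset\}$, and $p_\emptyset=0$. Its base menus are all $\{\mathbf 0\}$, and its amendments offer the object at a valuation shared by $n-m$ other agents. This is the situation studied by \citet{ks}. Other schemes can be amended too.

\begin{emp}
Let $n=3$ and $m=1$, and take the first mechanism of Example \ref{ex:groves}. When $v(R_2)=v(R_3)=r>0$, agent $1$ has base menu $\{(0,-r),(1,0)\}$. Delete $(0,-r)$, give her $(1,0)$, and give the others $(0,-\max\{v(R_1),r\})$. She is affected exactly when $v(R_1)<r$, and then $(1,0)$ is a reference bundle.
\end{emp}

\section{Results}\label{sec:res}

\subsection{Richness of the domain}

\begin{dfn}
A domain $\cR$ is \textbf{Q-rich} if, for all $v,\varepsilon,K>0$, some $R_i\in\cR$ satisfies $|c(t;R_i)-v|<\varepsilon$ for all $t\in[-K,K]$.
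\end{dfn}

Any domain containing $\cQ$ is Q-rich. This covers five of the domains in \citet[Example 3]{ks}: all preferences, quasi-linear preferences, non-negative income effects, non-positive income effects, and soft budget constraints. The remaining two are the domains of positive and of negative income effects. They are Q-rich because they contain $c(t)=v-\delta\arctan t$ and $c(t)=v+\delta\arctan t$, respectively, for all small $\delta>0$.

\subsection{Characterization}

\begin{thm}\label{thm1}
Let $\cR$ be Q-rich and $m\le n-2$. A mechanism on $\cR^n$ satisfies egalitarian-equivalence and strategy-proofness if and only if it is a $\tau$-augmented AE mechanism, for a scheme compatible with $\cR$ and an amendment function satisfying solidarity.
\end{thm}

Hence, away from ties, finitely many numbers determine the welfare of every agent at every profile.

Example \ref{ex:groves} shows that on $\cQ$ all objects can always be allocated once either auxiliary property is dropped. The first corollary shows that relaxing both by a bounded amount achieves nothing of the kind.

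\begin{cor}\label{cor1}
Let $\cR$ be Q-rich and $m\le n-2$. Let $f$ satisfy egalitarian-equivalence and strategy-proofness. Suppose that, for some $K\ge0$, we have $\sum_j t_j(R)\ge-K$ and $f_i(R)\,R_i\,(0,K)$ for all $R$ and $i$. Then the scheme can be taken to have $e=0$ and $\cS=\{\emptyset\}$. In particular, an object is allocated only if at least $n-m$ of the numbers $d(p_\emptyset;R_i)$ are equal.
\end{cor}

With enough income effects, even unbounded transfers support at most one winner at generic profiles.

\begin{cor}\label{cor2}
Let $\cR$ contain all preferences with positive income effects, or all preferences with negative income effects.
\begin{itemize}
\item[(i)] Let $m\le n-2$, and let $f$ satisfy egalitarian-equivalence and strategy-proofness. Then the scheme can be taken to have $e=0$ and
\begin{equation}\label{single}
F(R)=\min\Big\{p_\emptyset,\ T_1^{-1}(p_{\{1\}}),\dots,T_n^{-1}(p_{\{n\}})\Big\},
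\end{equation}
where terms for sets outside $\cS$ are omitted. If $R$ is not tied and only one term attains this minimum, at most one object is allocated.
\item[(ii)] Some mechanism on $\cR^n$ satisfies efficiency, egalitarian-equivalence, and strategy-proofness if and only if $m\in\{1,n-1\}$.
\end{itemize}
\end{cor}

On these domains, for $2\le m\le n-2$, the impossibility in \citet[Corollary 1]{ks} therefore needs neither \textit{individual rationality} nor \textit{no subsidy}.

\subsection{Independence}

Neither property in Theorem \ref{thm1} implies the other. For $m\le n-2$, the Vickrey mechanism satisfies only \textit{strategy-proofness}, and the pay-as-bid mechanism satisfies only \textit{egalitarian-equivalence}. The restriction on $m$ is also needed.

\begin{emp}[Dropping $m\le n-2$]\label{ex:sharp}
Let $\cR=\cQ$, $n\ge3$, and $m=n-1$, and write $v_i=v(R_i)$. Let $g$ be an AE mechanism with $e=1$, $\cS=\{\{1\},\{2\},\{1,2\}\}$, $p_{\{1\}}=p_{\{2\}}=0$, and $p_{\{1,2\}}=-1$. Its winners pay $\min\{v_1,v_2,v_1+v_2-1\}$. Define $f$ as follows.
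\begin{itemize}
\item If $\min\{v_1,v_2\}\le1$, follow $g$.
\item If $\min_i v_i>1$, a lowest agent gets $\mathbf 0$ and all others get $(1,\min_i v_i)$.
\item Otherwise, everyone gets $\mathbf 0$.
\end{itemize}
Each of these allocations has a reference bundle.

Agent $i$ faces her menu under $g$ if some $j\in\{1,2\}\setminus\{i\}$ has $v_j\le1$. Otherwise, put $r=\min_{j\ne i}v_j$. She then faces $\{\mathbf 0,(1,r)\}$ if $r>1$ and $\{\mathbf 0\}$ if $r\le1$. Here we use that $g$ gives $\mathbf 0$ to agent $1$ when $v_1\le1<v_2$, and symmetrically for agent $2$. So $f$ is strategy-proof.

However, $f$ is not a $\tau$-augmented AE mechanism. If it were one with $e=0$, all losers with positive valuations would pay $F(R)$. But when $0<v_1<v_2<1$, agents $1$ and $2$ lose and pay different amounts. If it were one with $e=1$, all winners would pay $F(R)$, which is nondecreasing and concave in the valuations. At $(3,\dots,3,r)$ they pay $r$ for $1<r<3$, so $F\le1/2$ at $(3,\dots,3,1/2)$. Yet they pay $1$ at the lower profile $(1,3,\dots,3,1/2)$.
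\end{emp}

\section{Relaxing no subsidy}\label{sec:nd}

The next result includes the case $m=n-1$. It allows the authority to redistribute revenue in any way, provided that it never adds money.

\begin{thm}\label{thm2}
Let $\cR$ be Q-rich and $m<n$. A mechanism on $\cR^n$ satisfies egalitarian-equivalence, strategy-proofness, individual rationality, and no deficit if and only if it is a $\tau$-augmented AE mechanism for the null scheme, where $\tau$ satisfies solidarity and each of its menus contains $\mathbf 0$ or equals $\{(1,0)\}$. Every such mechanism satisfies no subsidy.
\end{thm}

\begin{rmk}
We use menus, rather than the winner selection functions of \citet{ks}, partly because the sufficiency half of their Theorem 1 needs a further condition when $m=n-1$. For $n=2$ and $m=1$, always selecting agent $1$ satisfies their potential winner solidarity and uncompromisingness. She then pays $\min\{v(R_1),v(R_2)\}$ and can gain by understating her valuation. A menu excludes this, since its prices do not depend on her own report.
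\end{rmk}

\section{Conclusion}\label{sec:con}

On Q-rich domains with at least two losers, \textit{egalitarian-equivalence} and \textit{strategy-proofness} force an affine structure and confine all departures from it to ties. The mechanisms that also satisfy \textit{individual rationality} and \textit{no subsidy} arise from a single scheme. Two cases remain open: a characterization by the two properties alone for $m=n-1$, and one for domains that are not Q-rich.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:tax}
A mechanism is strategy-proof if and only if, for all $i$ and $R_{-i}$, there is a menu from which $f_i(R_i,R_{-i})$ is chosen by $R_i$ for every $R_i$ in the domain.
\end{lem}
\begin{proof}
Sufficiency is immediate. Under strategy-proofness, the set of bundles that $i$ can obtain has at most one element for each consumption level, and she receives a best one. This set is a menu unless it is $\{(0,t),(1,t')\}$ with $t\ge t'$. In that case $t=t'$, because some preference finds $(0,t)$ best. The menu $\{(1,t)\}$ then works.
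\end{proof}

\begin{lem}\label{lem:ext}
Let $\cR$ be Q-rich. Every egalitarian-equivalent and strategy-proof mechanism on $\cR^n$ extends to one on $\cR_+^n$. For each constant $K$, the extension inherits each of the properties ``$\sum_j t_j(R)\ge-K$ for all $R$'' and ``$f_i(R)\,R_i\,(0,K)$ for all $R$ and $i$.''
\end{lem}
\begin{proof}
For each $R_i\in\cR_+$, fix a sequence $(R_i^k)$ in $\cR$ with $c(\cdot;R^k_i)\to c(\cdot;R_i)$ uniformly on bounded sets. Take the constant sequence if $R_i\in\cR$. The increasing bijections $t\mapsto t-c(t;R_i^k)$ and their inverses then converge uniformly on bounded sets. Consequently, a sequence of bundles that is $R^k_i$-indifferent to a bounded sequence is bounded. Also, weak preferences between convergent sequences of bundles pass to the limit.

We claim that $f(R^k)$ is bounded for each $R\in\cR_+^n$. This is clear for $R\in\cR^n$. Suppose it holds for $R$, and let $\hat R$ differ from $R$ only for agent $i$. By strategy-proofness,
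\[
f_i(\hat R^k)\,\hat R_i^k\,f_i(R^k)\quad\text{and}\quad f_i(R^k)\,R_i^k\,f_i(\hat R^k).
\]
These relations bound $t_i(\hat R^k)$ from above and from below. So the reference bundles at $\hat R^k$ are bounded, and hence so is $f(\hat R^k)$. Changing one agent at a time proves the claim.

Fix a free ultrafilter on the positive integers, and define the extension at $R$ as the limit of $f(R^k)$ along it. Reference bundles also converge along it. Feasibility and all the stated properties pass to the limit.
\end{proof}

Fix $e$. A \textbf{hinge} is a function $h(s)=\min\{\alpha,\beta-s\}$ on $Y$, where $\alpha,\beta\in(-\infty,\infty]$ are not both infinite. A hinge is nonincreasing and $1$-Lipschitz, and $h(s)+s$ is nondecreasing. A finite pointwise limit of hinges is a hinge: the parameters are bounded below by the values at $0$, so they converge in $(-\infty,\infty]$ along a subsequence.

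For a menu $M$, let $\alpha$ and $\beta$ be its payments for $e$ and $\eb$, with $\infty$ for a missing bundle. Put $h_M(s)=\min\{\alpha,\beta-s\}$. The map $M\mapsto h_M$ is a bijection from menus to hinges. Indeed, $(e,\alpha)\in M$ exactly when $h_M=\alpha$ on some open interval, and $(\eb,\beta)\in M$ exactly when $h_M(s)=\beta-s$ on some open interval.

The best bundle of $R_i$ in $M$ is indifferent to $(e,a(M;R_i))$, where $a(M;R_i)=\min\{\alpha,T_i^{-1}(\beta)\}$. In particular $a(M;s)=h_M(s)$. Since $h_M(d(t;R_i))-t=\min\{\alpha-t,\beta-T_i(t)\}$, we have
\begin{equation}\label{sign}
\sgn\big(h_M(d(t;R_i))-t\big)=\sgn\big(a(M;R_i)-t\big)\quad\text{for all }t.
\end{equation}

Given a scheme, call $R\in\cR_+^n$ \textbf{solvable} if there is a number $F(R)$ with
\[
\sgn\big(\Phi(d(t;R))-t\big)=\sgn\big(F(R)-t\big)\quad\text{for all }t.
\]
Then $F(R)$ is the unique solution of \eqref{fix}. Quasi-linear profiles are solvable with $F=\Phi$.

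\begin{lem}\label{lem:line}
Suppose $(s,R_{-i})$ is solvable for every $s\in Y$, and put $\phi(s)=F(s,R_{-i})$.
\begin{itemize}
\item[(i)] The function $\phi$ is continuous. For some $\sigma\in[\inf Y,\sup Y]$, it is constant on $Y_-=\{s\in Y:s<\sigma\}$ and strictly decreasing on $Y_+=\{s\in Y:s>\sigma\}$.
\item[(ii)] A point $s\neq0$ lies in $Y_+$ if and only if $i$ is secure at $(s,d(\phi(s);R_{-i}))$.
\item[(iii)] If $\phi=h_M$ for a menu $M$, then $(R_i,R_{-i})$ is solvable for every $R_i$, with $F(R_i,R_{-i})=a(M;R_i)$.
\end{itemize}
\end{lem}
\begin{proof}
For each $t$, the function $g_t(s)=\Phi(s,d(t;R_{-i}))$ is a hinge, and $g_t-t$ has the same sign as $\phi-t$.

(i) The sets $\{\phi>t\}$ and $\{\phi<t\}$ are open in $Y$, and the first is an initial segment. So $\phi$ is continuous and nonincreasing. Each level set of $\phi$ is a level set of a hinge, so it has at most one point or is an initial segment of $Y$. This gives $\sigma$.

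(ii) Let $t=\phi(s)$. Then $s\in Y_+$ if and only if $g_t(s')>g_t(s)$ for all $s'<s$ in $Y$. This holds if and only if every minimizer contains $i$.

(iii) The number $\Phi(d(t;R))-t=g_t(d(t;R_i))-t$ has the sign of $\phi(d(t;R_i))-t$. Now apply \eqref{sign}.
\end{proof}

\begin{lem}\label{lem:extreme}
Let $\emptyset\neq J\subseteq N$. If $T_i(t)\in\{T_k(t'):k\in J\}$ for every $i\in J$, then $t=t'$.
\end{lem}
\begin{proof}
An agent $i\in J$ with the largest $T_i(t')$ has $T_i(t)\le T_i(t')$, so $t\le t'$. An agent with the smallest gives $t\ge t'$.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}

\textbf{If.} Suppose $F$ and the menus exist. By \eqref{sign}, replacing $R_i$ by the quasi-linear preference $d(t;R_i)$ does not change the sign of $F-t$. Doing so for each agent in turn shows that every profile is solvable, with the given $F$. Moreover, $M_i(R_{-i})$ is the menu of the hinge $F(\cdot,R_{-i})$. This proves (i).

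Let $i\ne j$ be secure at $y$. Let $t=\Phi(y)$ and $d(t;R_i)=y_i$. Fix $R_i$ and the quasi-linear preferences $y_k$ for $k\ne i,j$, and let $\phi$ be $F$ as a function of $j$'s quasi-linear report. Then $\phi$ is a hinge, $\phi(y_j)=t$, and $y_j\in Y_+$ by Lemma \ref{lem:line}(ii). Hence $\phi(y_j+\delta)=t-\delta$ for small $|\delta|$.

All minimizers at $y$ contain $i$ and $j$, and $d(\cdot;R_i)$ is continuous. So, for small $|\delta|$, equation \eqref{fix} reads
\[
t-\delta=\Phi\big(d(t-\delta;R_i),\,y_j+\delta,\,y_{-\{i,j\}}\big)=t-\delta-\big(d(t-\delta;R_i)-y_i\big).
\]
Thus $d(\cdot;R_i)$ is constant near $t$, and the scheme is compatible.

\medskip\noindent
\textbf{Only if.} Let the scheme be compatible. We show that $\phi(s)=F(s,R_{-j})$ is a hinge whenever $(s,R_{-j})$ is solvable for all $s$. Lemma \ref{lem:line}(iii) and induction on the number of non-quasi-linear agents then show that all profiles are solvable, and they provide the menus.

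Let $s\in Y_+\setminus\{0\}$, $t=\phi(s)$, and $y=(s,d(t;R_{-j}))$. Agent $j$ is secure at $y$. Let $H=\{i\ne j:y_i\ne0\}$, and take a minimizer $S$ at $y$ for which $S\cap H$ is inclusion-minimal. Lower the coordinates in $H\setminus S$ slightly. The value of $\Phi$ stays $t$, and the new minimizers are the old ones that avoid $H\setminus S$. By minimality, all of them contain $S\cap H$.

So $j$ and all members of $S\cap H$ are secure at the new point. For each $i\in S\cap H$, compatibility (or quasi-linearity of $R_i$) implies that $d(\cdot;R_i)$ equals $y_i$ on an open interval. A function on $\mathbb R$ can take only countably many values in this way, since each open interval contains a rational number. Therefore
\[
\phi(s)+s=p_S-\sum_{i\in S\cap H}y_i
\]
lies in a countable set that does not depend on $s$. By continuity, $\phi(s)+s$ is constant on the interval $Y_+$. As $\phi$ is constant on $Y_-$, it is a hinge.

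\medskip\noindent
\textbf{Part (ii).} Feasibility follows from the bound on $|S|$. Let $t=F(R)$, $y=d(t;R)$, $M=M_i(R_{-i})$, and $\phi=h_M$. Then $\phi(y_i)=t$. The proposed bundle is indifferent to $(e,t)$, so we need only show that it is available.

If $i\notin S$, lowering $y_i$ leaves $\Phi$ unchanged, so $\phi=t$ to the left of $y_i$. Hence $(e,t)\in M$, unless $e=0$ and $y_i=0$. If $i\in S$, raising $y_i$ lowers $\Phi$, so $\phi<t$ to the right of $y_i$. Hence $(\eb,t+y_i)\in M$, unless $e=1$ and $y_i=0$. In both exceptional cases the proposed bundle is $(0,t)$. Then $\phi(0)=t$ gives $(0,t)\in M$ or $M=\{(1,t)\}$, as required. \qed

\subsection{Proof of Proposition \ref{prop2}}

Part (i) follows from Lemma \ref{lem:tax}.

For (ii), assume solidarity. Then $(e,F(R))$ is a reference bundle if nobody is affected. Otherwise $(\eb,q)$ is one, by (O).

Conversely, assume egalitarian-equivalence, and let someone be affected at $R$. Suppose $(e,t)$ is a reference bundle. Then $t\ne F(R)$, so everyone is affected. By (O) and (A2), each $T_i(t)$ equals $i$'s price and lies in $\{T_k(F(R)):k\in N\}$. This contradicts Lemma \ref{lem:extreme}. So the reference bundle is some $(\eb,q)$. Every affected agent then has price $q$, and every other agent is indifferent between $(\eb,q)$ and $(e,F(R))$.

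For (iii), suppose $i$'s menu is amended and $R$ is not tied. By (A2), $\alpha\ne F(R)$, so $(e,\alpha)$ is not best in the base menu. That menu therefore contains both bundles, $(\eb,q)$ is its best one, and $\tau_i(R_{-i})=\{(\eb,q)\}$. A bundle chosen from the latter is also chosen from the former. \qed

\subsection{Proof of Theorem \ref{thm1}}

\textbf{If.} This follows from Proposition \ref{prop2}.

\medskip\noindent
\textbf{Only if.} Extend $f$ to $\cR_+^n$ by Lemma \ref{lem:ext}. Let $\tau_i(R_{-i})$ be the menus given by Lemma \ref{lem:tax}. Let $D$ be the set of quasi-linear profiles whose valuations are positive and pairwise distinct. The proof has five steps.

\medskip\noindent
\textsc{Step 1.} \textit{The object component of the reference bundle is constant on $D$.}

In this step we describe quasi-linear profiles by valuation vectors $v$, and we put $u_i(v)=v_ix_i(v)-t_i(v)$. By strategy-proofness, $u_i$ is nondecreasing and $1$-Lipschitz in $v_i$. It does not change when a loser $i$ lowers $v_i$.

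Let $\theta(v)\in\{0,1\}$ be the object component of a reference bundle at $v\in D$. Then
\begin{equation}\label{theta}
u_i(v)-u_j(v)=\theta(v)(v_i-v_j)\quad\text{for all }i,j,
\end{equation}
so $\theta(v)$ is unique. Let $\one_J$ be the indicator vector of $J\subseteq N$. For $\delta>0$, equation \eqref{theta} gives two facts about a move from $v$ to $v-\delta\one_{\{j\}}$ within $D$.
\begin{itemize}
\item[(M0)] If $\theta=0$ at both profiles, no agent's utility rises.
\item[(M1)] If $\theta=1$ at both profiles and $j$ loses at $v$, every other agent's utility rises by $\delta$.
\end{itemize}

\textit{Locally, $\theta$ depends on at most one coordinate.} Fix $\bar v\in D$ and let $\gamma=\min_{i\ne j}|\bar v_i-\bar v_j|$. Take a box $C=\prod_i(\bar v_i-\varepsilon,\bar v_i+\varepsilon)\subseteq D$ with $12\varepsilon<\gamma$. For a rectangle in $C$ in coordinates $i$ and $j$, let $\Delta$ denote the alternating sum over its four corners.

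The Lipschitz property gives $|\Delta u_i|\le2\varepsilon$ and $|\Delta u_j|\le2\varepsilon$, because each is a difference of two numbers in $[0,2\varepsilon]$. At each corner, $\theta(v)(v_i-v_j)$ is within $2\varepsilon$ of $\theta(v)(\bar v_i-\bar v_j)$. So \eqref{theta} gives $\gamma|\Delta\theta|\le12\varepsilon$, and the integer $\Delta\theta$ is zero. Hence $\theta$ is a sum of one-variable functions on $C$. Two nonconstant summands would produce at least three values, so at most one summand is nonconstant.

\textit{The function $\theta$ is locally constant.} Suppose that on $C$ it is a nonconstant function of $v_k$. Put $\delta=\varepsilon/2$. Since an interval is connected, there are $v=(r,\bar v_{-k})$ and $v'=(r',\bar v_{-k})$ in $C$ with $\theta(v)=1$, $\theta(v')=0$, and $|r-r'|<\delta/2$. As $m\le n-2$, some $j\ne k$ loses at $v$. By (M1) and (M0),
\[
u_k(v-\delta\one_{\{j\}})=u_k(v)+\delta,\qquad u_k(v'-\delta\one_{\{j\}})\le u_k(v').
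\]
The Lipschitz property in $v_k$ gives $\delta\le2|r-r'|$, a contradiction.

\textit{The function $\theta$ is constant.} The profiles in $D$ with a given ranking of valuations form a convex set, on which $\theta$ is now constant. If $\theta$ is not constant on $D$, it differs between two rankings that are related by swapping two adjacent agents $i$ and $j$.

Take a positive vector $\bar v$ on their common boundary whose only tie is $\bar v_i=\bar v_j$. Take a box of radius $\varepsilon$ around it, consisting of positive vectors, in which no other tie occurs. Name the two agents so that, in this box, $\theta=1$ when $v_i>v_j$ and $\theta=0$ when $v_i<v_j$. Let $\delta=\varepsilon/2$ and $0<\eta<\delta/2$. Put $v=\bar v+\eta\one_{\{i\}}$ and $v'=\bar v-\eta\one_{\{i\}}$.

We claim that some set $J$, containing both or neither of $i$ and $j$, satisfies
\begin{equation}\label{gain}
u_i(v-\delta\one_J)\ge u_i(v)+\delta .
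\end{equation}
If some $l\notin\{i,j\}$ loses at $v$, take $J=\{l\}$ and use (M1). Otherwise $j$ loses at $v$, because there are at least two losers. Lowering $v_j$ by $\delta$ then raises $u_i$ by $\delta$. There are two cases at the resulting profile.
\begin{itemize}
\item Agent $i$ loses. Lowering $v_i$ by $\delta$ leaves $u_i$ unchanged, so take $J=\{i,j\}$.
\item Agent $i$ wins, so some $l\notin\{i,j\}$ loses. Lowering $v_l$ by $\delta$ raises $u_i$ by another $\delta$. Then lowering $v_i$ by $\delta$ reduces $u_i$ by at most $\delta$. Take $J=\{i,j,l\}$.
\end{itemize}
This proves \eqref{gain}.

Now start from $v'$ and lower the coordinates in $J$ one at a time, beginning with $i$ if $i\in J$. All these profiles have $\theta=0$, so $u_i(v'-\delta\one_J)\le u_i(v')$ by (M0). Therefore
\[
u_i(v-\delta\one_J)\le u_i(v'-\delta\one_J)+2\eta\le u_i(v')+2\eta\le u_i(v)+2\eta,
\]
which contradicts \eqref{gain}.

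\medskip
From now on, $e$ is the constant value of $\theta$, and we regard $D$ as a subset of $Y^n$. For $R\in\cR_+^n$, define $a_i(R)$ and $b_i(R)=T_i(a_i(R))$ by
\[
f_i(R)\,I_i\,(e,a_i(R))\,I_i\,(\eb,b_i(R)).
\]
Egalitarian-equivalence says that all $a_i(R)$ are equal or all $b_i(R)$ are equal. Also, $a_i(R)=a(\tau_i(R_{-i});R_i)$.

\medskip\noindent
\textsc{Step 2.} \textit{There is a scheme $(e,\cS,p)$ such that $a_i=\Phi$ on $D$ for all $i$, and each $S\in\cS$ is the unique minimizer at some point of $D$.}

Let $\Psi$ be the common value of the $a_i$ on $D$. Along each coordinate line, it agrees with a hinge. Given $y,y'\in D$, choose $y''\in D$ arbitrarily near $y'$ that shares no coordinate value with $y$ or $y'$. Changing one coordinate at a time from $y$ to $y''$, and then to $y'$, stays in $D$. So $\Psi$ is $1$-Lipschitz for the $\ell^1$ norm, and it extends continuously to $Y^n$. Since limits of hinges are hinges, the extension is a hinge in each variable.

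Any function with this property has the form $\min_{S\in\cS}(p_S-\sum_{i\in S}y_i)$ for a nonempty family $\cS$. We prove this by induction on the number of variables, the case of no variables being trivial. Write $\Psi(y)=\min\{\alpha(y_{-1}),\beta(y_{-1})-y_1\}$, where
\[
\alpha(y_{-1})=\lim_{s\downarrow\inf Y}\Psi(s,y_{-1}),\qquad
\beta(y_{-1})=\lim_{s\uparrow\sup Y}\big(\Psi(s,y_{-1})+s\big).
\]
By the Lipschitz property, each of $\alpha$ and $\beta$ is identically $\infty$ or everywhere finite. If finite, it is a hinge in each variable, and the induction hypothesis applies to it.

The points of $D$ with a unique minimizer are dense in $Y^n$. So we may delete every set that is not the unique minimizer at any such point. Let $S$ be the unique minimizer at $y\in D$. Near $y_i$, the function $a_i(\cdot,y_{-i})$ has slope $-1$ if $i\in S$ and slope $0$ otherwise. As $y_i\ne0$, agent $i$ does not discard an object, so she consumes $\eb$ exactly when $i\in S$. Feasibility of $f(y)$ gives the required bound on $|S|$.

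\medskip
Call an agent \textbf{special} at $R$ if her preference is not quasi-linear, has valuation zero, or equals another agent's preference. Let $B(R)$ be the set of special agents. Define $B(R_{-i})$ in the same way among the agents other than $i$. Then $B(R_{-i})\subseteq B(R)\setminus\{i\}$, and $B(s,R_{-i})=B(R_{-i})$ for all but finitely many $s\in Y$.

Call $R$ \textbf{good} if it is solvable and one of the following holds.
\begin{itemize}
\item[(G1)] $a_j(R)=F(R)$ for all $j$.
\item[(G2)] For some $k\in B(R)$, we have $b_j(R)=T_k(F(R))$ for all $j$.
\end{itemize}

\noindent
\textsc{Step 3.} \textit{Suppose $(s,R_{-i})$ is good for all $s\in Y$. Then $F(\cdot,R_{-i})=h_M$ on $Y$ for some menu $M$. If $M'=\tau_i(R_{-i})$ differs from $M$, there are $(e,\alpha)\in M$ and $(\eb,q)\in M'$ such that $M\cup M'=\{(e,\alpha),(\eb,q)\}$ and $q=T_k(\alpha)$ for some $k\in B(R_{-i})$.}

Let $\phi$, $Y_-$, and $Y_+$ be as in Lemma \ref{lem:line}, and let $h=h_{M'}$. For all but finitely many $s$,
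\begin{equation}\label{alt}
h(s)=\phi(s)\quad\text{or}\quad h(s)+s=T_k(\phi(s))\text{ for some }k\in B(R_{-i}).
\end{equation}
On $Y_+$, the function $h(s)+s$ is nondecreasing, while $T_k(\phi(s))$ is strictly decreasing. So the second alternative holds at no more than one point of $Y_+$ for each $k$. By continuity, $h=\phi$ on the closure of $Y_+$. Thus $\phi$ has slope $-1$ on $Y_+$, and it is a hinge $h_M$.

Suppose $M'\ne M$. Then $h\ne\phi$ throughout some open interval in $Y_-$. Let $\alpha$ be the value of $\phi$ on $Y_-$, so that $(e,\alpha)\in M$. By \eqref{alt}, the continuous function $h(s)+s$ takes finitely many values on that interval. It is therefore a constant $q=T_k(\alpha)$ with $k\in B(R_{-i})$, and $(\eb,q)\in M'$.

It remains to exclude other bundles. If $(\eb,\beta)\in M$, then $h(s)=\phi(s)=\beta-s$ on the nonempty interval $Y_+$, so $\beta=q$. If $(e,\alpha')\in M'$, then $h=\alpha'$ on an open interval, which must lie in $Y_-$. There $h(s)+s$ takes infinitely many values, so \eqref{alt} gives $\alpha'=\alpha$.

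\medskip\noindent
\textsc{Step 4.} \textit{Every profile in $\cR_+^n$ is good.}

We use induction on the number $\ell$ of non-quasi-linear agents. Assume that all profiles with fewer than $\ell$ such agents are good. Then every profile with exactly $\ell$ is solvable. This is immediate for $\ell=0$, and it follows from Step 3 and Lemma \ref{lem:line}(iii) for $\ell\ge1$.

Among these profiles, we use a second induction, on $|B(R)|$. If $B(R)=\emptyset$, then $R\in D$, and Step 2 gives (G1). Otherwise, we claim that
\begin{equation}\label{pin}
b_i(R)\in\{T_k(F(R)):k\in B(R)\}\quad\text{for every }i\in B(R).
\end{equation}

Suppose first that $R_i$ is not quasi-linear. If $a_i(R)=F(R)$, take $k=i$. Otherwise, Step 3 applies to $R_{-i}$, and (O) gives $F(R)=\alpha$ and $b_i(R)=q=T_k(\alpha)$ with $k\in B(R_{-i})$.

Suppose next that $R_i$ is a quasi-linear preference $s_0$. For all but finitely many $s$, the profile $(s,R_{-i})$ has the smaller special set $B(R_{-i})$, so it is good. Hence \eqref{alt} holds for these $s$, with $h=a_i(\cdot,R_{-i})$. Let $s\to s_0$. Continuity of $h$, $\phi$, and the $T_k$ gives \eqref{alt} at $s_0$. This is \eqref{pin}, with $k=i$ in the first alternative.

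If all $b_j(R)$ are equal, \eqref{pin} gives (G2). Otherwise all $a_j(R)$ equal some $t$, and $b_i(R)=T_i(t)$. Then \eqref{pin} and Lemma \ref{lem:extreme} give $t=F(R)$, which is (G1).

\medskip\noindent
\textsc{Step 5.} \textit{Completion of the proof.}

By Steps 3 and 4 and Lemma \ref{lem:line}(iii), the function $F$ and the menus in Proposition \ref{prop1} exist. So the scheme is compatible with $\cR$. Step 3 also gives (A1), so (O) is available. We now prove (A2).

Two different hinges differ on an open interval. Hence any agent whose menu is amended is affected when she reports a suitable nonzero quasi-linear preference. Let $\tau_i(R_{-i})\ne M_i(R_{-i})$, with bundles $(e,\alpha)$ and $(\eb,q)$, and let $R_i$ be such a report. By (O), $F(R)=\alpha$ and $b_i(R)=q$. Since (G1) fails, (G2) gives $b_j(R)=q$ for all $j$. So the set of affected agents is
\[
J=\{j\in N:T_j(\alpha)\ne q\},
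\]
and it contains $i$. It suffices to show that $|J|\le m$.

By (O), the amendment of each $j\in J$ involves the same $\alpha$ and $q$. Replace her preference by a nonzero quasi-linear one at which she is affected. By the preceding argument, the new profile again has $F=\alpha$, all $b_k$ equal to $q$, and affected set $J$. Repeating this, we may assume that all members of $J$ have nonzero quasi-linear preferences.

If $e=0$, each member of $J$ receives $(1,q)$ by (O). So $|J|\le m$.

If $e=1$, let $y=d(\alpha;R)$ and $j\in J$. By (O), the bundle $(e,\alpha)$ remains best in $j$'s base menu when $y_j$ is raised slightly. So $F$ stays $\alpha$, and by \eqref{fix} so does $\Phi(y)$. Hence $j$ belongs to no minimizer at $y$. A minimizer has at least $n-m$ members, so again $|J|\le m$.

Thus $\tau$, restricted to $\cR$, is an amendment function, and $f$ is a $\tau$-augmented AE mechanism. Solidarity follows from Proposition \ref{prop2}(ii). \qed

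\subsection{Proof of Corollary \ref{cor1}}

The extension in Lemma \ref{lem:ext} satisfies both bounds. Take the scheme from Step 2.

Suppose $e=1$. Fix a valuation vector $v\in D$ with smallest coordinate $v_l$. Every $S\in\cS$ has at least two members. So agent $l$'s utility at $\lambda v$ is at most $\lambda v_l-(\min_Sp_S+2\lambda v_l)$. This is below $-K$ for large $\lambda$, a contradiction.

So $e=0$. Suppose some $S\in\cS$ contains an agent $i$. Let $v_i\to\infty$ within $D$, keeping the other valuations fixed. Then $\Phi\to-\infty$. Agent $i$'s payment is bounded because her menu is fixed, and each $j\neq i$ pays at most $\Phi+v_j$. Total payments eventually fall below $-K$, a contradiction.

Hence $\cS=\{\emptyset\}$, and every base menu is $\{(0,p_\emptyset)\}$. An agent can win only through an amendment, so (A2) gives the last assertion. \qed

\subsection{Proof of Corollary \ref{cor2}}

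(i) Take the scheme from Step 2. Suppose some $S\in\cS$ has two members $i$ and $j$. Both are secure at some $y\in D$. Let $t_1$ be the payment in whichever of $(e,\Phi(y))$ and $(\eb,\Phi(y)+y_i)$ contains the object. For small $\delta>0$ and one choice of sign, $\cR$ contains the preference with
\[
c(t;R_i)=|y_i|\pm\delta\arctan(t-t_1).
\]
It has $d(\Phi(y);R_i)=y_i$, but $d(\cdot;R_i)$ is constant on no interval. This contradicts compatibility.

So all sets in $\cS$ have at most one member. Since $n-m\ge2$, this forces $e=0$. Solving \eqref{fix} gives \eqref{single}. At a profile that is not tied, a winner $i$ chooses from her base menu. So she pays $p_{\{i\}}$, and $T_i^{-1}(p_{\{i\}})=F(R)$. This proves the last assertion.

(ii) Let $2\le m\le n-2$, and let $f$ be egalitarian-equivalent and strategy-proof. Choose a point of $D$ at which only one term attains the minimum in \eqref{single}. By Q-richness, some $R\in\cR^n$ approximates it so closely that this remains true, and the numbers $d(F(R);R_i)$ are positive and distinct. By (i), an object is left over at $R$. Every loser pays $F(R)$ and strictly prefers to receive that object at the same payment. So $f$ is not efficient.

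Conversely, let $\cS$ consist of all singletons, and let $p\equiv0$. Take $e=0$ if $m=1$, and otherwise take $e=1$ if $m=n-1$. The latter choice gives the Vickrey mechanism. The scheme is compatible, so its AE mechanisms are egalitarian-equivalent and strategy-proof by Proposition \ref{prop2}.

Such a mechanism allocates all $m$ objects. It gives each agent a best bundle in the common set $\{(e,F(R)),(\eb,0)\}$, in which winning costs at least as much as losing. In any allocation that is weakly better for all and strictly better for one, each agent pays at most the price that this set attaches to her consumption, and one pays less. Total payments are then strictly lower. So the mechanism is efficient. \qed

\subsection{Proof of Theorem \ref{thm2}}

\textbf{If.} Proposition \ref{prop2} gives egalitarian-equivalence and strategy-proofness. The condition on the menus gives individual rationality. By (A2), every price is some agent's valuation. So no subsidy holds, and hence so does no deficit.

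\medskip\noindent
\textbf{Only if.} Extend $f$ to $\cR_+^n$ by Lemma \ref{lem:ext}, with $K=0$. Let $\tau_i(R_{-i})$ be its menus.

We first show that losers always pay zero. By individual rationality, they pay at most zero. Suppose that a loser $j$ pays a negative amount at some profile. Replace her preference by the quasi-linear one with valuation zero, and call the new profile $R$. By strategy-proofness, $t_j(R)<0$.

Let $i\ne j$ win at $R$ and pay $q$. If she reports a sufficiently large quasi-linear valuation $s$, she still receives $(1,q)$. The reference bundle at $(s,R_{-i})$ is then $(1,q)$ or $(0,q-s)$. In the second case, the payments of all other agents tend to $-\infty$ as $s\to\infty$. So, by no deficit, the reference bundle is $(1,q)$ for large $s$. Individual rationality for $j$ now gives $q\le0$. Hence nobody pays a positive amount at $R$, while $t_j(R)<0$. This contradicts no deficit.

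Now consider any menu $\tau_i(R_{-i})$. If it contains $(0,t)$, an agent with quasi-linear valuation zero receives that bundle, so $t=0$. Suppose it contains $(1,q)$, and let $i$ report a large quasi-linear valuation. She receives $(1,q)$ and strictly prefers it to $\mathbf 0$. At least $n-m$ other agents lose and receive $\mathbf 0$. So the reference bundle is $(1,q)$, and all these agents are indifferent between $\mathbf 0$ and $(1,q)$. In particular $q\ge0$. If the menu is $\{(1,q)\}$, individual rationality at valuation zero gives $q=0$.

Thus $\tau$ is an amendment function for the null scheme, and its menus have the stated form. Solidarity follows from Proposition \ref{prop2}(ii). \qed

\end{document}
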